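\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Sample Complexity of Gated Attention\\ through the Lens of Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated attention applies a nonlinear activation either to the values or to the output of each attention head. Nguyen et al.\ modeled it as a hierarchical mixture of experts and stated that, for both placements, the $L^2$ error of the regression function dominates a Voronoi loss on the parameters. This gives polynomial sample complexity. Their proof treats each placement by a long Taylor expansion and a separate global argument. We give a short proof in which one compactness lemma serves both placements, and sums of squares dispose of the second-order terms. The two theorems are false as printed. We give counterexamples and prove corrected versions, with the same rates, over the whole fitted class, and for the biased sigmoid, tanh and softplus activations of the original paper. For attention without a gate, we raise the minimax lower bound from $n^{-1/2}$ to a positive constant.
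\end{abstract}

\section{Introduction}

In multi-head self-attention \cite{vaswani}, each head averages linear value maps with softmax weights, and a further linear map combines the heads. Qiu et al.\ \cite{qiu} found experimentally that a nonlinearity between these two linear maps improves language models. Nguyen, Pham, Cao, Dinh, Nguyen, Ho and Rinaldo \cite{source} proposed a statistical explanation. Their main result \cite[Theorems 2 and 3]{source} is the inverse bound
\begin{equation}\label{eq:main}
\|g_G-g_{G^*}\|_{L^2(\mu)}\gtrsim \cL_2(G,G^*),
\end{equation}
where $g_G$ is an entry of a gated attention layer with parameters $G$, and $\cL_2$ is a Voronoi loss. The activation acts on the values (Setting I) or on the output of a head (Setting II).

The proof in \cite{source} is long. In each setting it separates the softmax numerator from the denominator, expands both to second order, and follows several families of coefficients through Fatou's lemma. A second argument then handles parameters far from the truth. The statements also overlook some exact symmetries of the model, so they must be corrected before they can be proved.

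\textbf{Contributions.} Our aim is a short and complete proof of \eqref{eq:main}.

\emph{1. One argument for both settings.} We write $g_G$ as a finite mixture of kernels $p_\theta\varphi(f_\theta)$. If \eqref{eq:main} fails, a single limit produces a linear relation among these kernels and their derivatives (Lemma~\ref{lem:limit}). The coefficient of $\varphi''$ in the relation is a sum of squares, so we never compute the second derivatives of the softmax or prove them independent. There is no division into local and global parts.

\emph{2. Corrected statements.} In Setting I, experts can be exchanged between channels without changing $g_G$. The printed bound is therefore false for every activation, and the loss has to match individual experts. Section~\ref{sec:compare} lists this and every other change. The corrected theorems need no lower bound on the weights and no separation of the fitted parameters.

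\emph{3. Multi-head self-attention.} A rescaling shows that the minimax risk of the ungated model does not tend to zero. This strengthens \cite[Theorem 1]{source}.

Sections~\ref{sec:prelim}--\ref{sec:gated} state the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices and use no result of \cite{source}.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean on parameters and is the $L^2(\mu)$ norm on functions. Constants in $\lesssim$ may depend on the model and on $G^*$, but not on $G$ or $n$. The symbol $\partial_v$ is the derivative with respect to the parameter in direction $v$.

\section{Related Work}

\textbf{Inverse bounds for mixtures.} Deriving an inverse bound from linear independence of derivatives, by normalizing and passing to a limit, goes back to Chen \cite{chen}; see also Ho and Nguyen \cite{ho}. Voronoi losses are due to Manole and Ho \cite{manole}, and Nguyen et al.\ \cite{lse} used them for least squares in mixtures of experts. Gassiat and van Handel \cite{gvh} described location mixtures by the masses and first two moments near the true atoms, together with the mass elsewhere. The normalization and the limits in Lemma~\ref{lem:limit} are a finite-atom version of their construction. For gated attention, we know of no proof other than that of \cite{source}.

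\textbf{Identifiability of neural networks.} Fefferman \cite{fefferman} identified tanh networks from their complex singularities. Vla\v{c}i\'c and B\"olcskei \cite{vlacic} and Grohs and Tr\"odler \cite{grohs} developed the method, and \cite[Appendix B.2]{source} applies it to the activations considered here. We use it too, choosing singularities far up a vertical strip, where an attention head is almost linear.

\textbf{Symmetries of softmax models.} Tran et al.\ \cite{tran} studied the symmetries of attention through exponential polynomials. Zhang and Zhang \cite{zhang} disproved inverse bounds for other softmax mixtures by multiplying the numerator and denominator by a common factor. Example~3 in Appendix~\ref{app:examples} uses the same device.

\section{Preliminaries}\label{sec:prelim}

\begin{table}[h]
\centering
\caption{Summary of the results. Sample sizes omit logarithmic factors.}
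\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Mechanism} & \textbf{Voronoi loss} & \textbf{Samples for error $\epsilon$} & \textbf{Result}\\ \hline
Multi-head self-attention & Minimax risk $\gtrsim1$ & No number suffices & Theorem~\ref{thm:mha}\\ \hline
Gated attention (Setting I) & $\cO_P([\log(n)/n]^{1/2})$ & $\cO(\epsilon^{-4})$ & Theorem~\ref{thm:I}\\ \hline
Gated attention (Setting II) & $\cO_P([\log(n)/n]^{1/2})$ & $\cO(\epsilon^{-4})$ & Theorem~\ref{thm:II}\\ \hline
\end{tabular}
\end{table}

\textbf{Gated attention.} We use the hierarchical models of \cite{source}. There are $H$ heads. Head $h$ has matrices $M_{h,1},\dots,M_{h,N}$ and softmax weights
\[
\sigma_{h,i}(x)=\frac{e^{x^\top M_{h,i}x}}{\sum_{l=1}^N e^{x^\top M_{h,l}x}},\qquad x\in\R^d .
\]
Each \emph{channel} $k$ of this head has a weight $\omega_{h,k}$ and $N$ \emph{experts} with vectors $a_{h,i,k}\in\R^d$. With $G$ denoting the array of all parameters,
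\begin{align*}
\text{Setting I:}\quad g_G(x)&=\sum_{h,k}\omega_{h,k}\sum_i\sigma_{h,i}(x)\,\varphi(a_{h,i,k}^\top x),\\
\text{Setting II:}\quad g_G(x)&=\sum_{h,k}\omega_{h,k}\,\varphi\Big(\sum_i\sigma_{h,i}(x)\,a_{h,i,k}^\top x\Big).
\end{align*}
Both reduce to multi-head self-attention when $\varphi(z)=z$.

\textbf{Gated attention meets finite mixtures.} Both models have the form
\[
g_G=\sum_j w_j\,p_{\theta_j}\,\varphi(f_{\theta_j}).
\]
We call $\theta_j$ an \emph{atom}, $w_j$ its weight and $f_{\theta_j}$ its \emph{inner function}.

In Setting I, each expert $(h,i,k)$ gives the atom $((M_{h,l}-M_{h,i})_{l\ne i};a_{h,i,k})$, with weight $\omega_{h,k}$. For $\theta=(M_1,\dots,M_{N-1};a)$ we set
\[
p_\theta(x)=\Big(1+\sum_{l<N}e^{x^\top M_lx}\Big)^{-1},\qquad f_\theta(x)=a^\top x .
\]
A \emph{relabeling} of $\theta$ reorders its matrices.

In Setting II, each channel gives an atom $\theta=(M_i,a_i)_{i\in[N]}$, normalized by $M_N=0$, with the weight of that channel. With $\sigma_i$ its softmax weights, we set
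\[
p_\theta=1,\qquad f_\theta(x)=\sum_i\sigma_i(x)\,a_i^\top x .
\]
A \emph{relabeling} replaces $\theta$ by $(M_{\kappa(i)}-M_{\kappa(N)},a_{\kappa(i)})_i$ for a permutation $\kappa$.

Relabelings preserve $p_\theta$ and $f_\theta$. The atoms, weights and inner functions of the true array $G^*$ are written $\theta_s^*$, $w_s^*$ and $f_s$.

\textbf{Exponential polynomials.} Let $\cE$ be the ring of finite sums $\sum_lP_l(x)e^{x^\top A_lx}$, with real polynomials $P_l$ and symmetric matrices $A_l$. We use a standard fact.
\begin{quote}
(E) If the $A_l$ are distinct and the sum vanishes identically, then every $P_l$ is zero.
\end{quote}
Indeed, along a generic ray one of the nonzero terms would outgrow all the others.

\section{Sample Complexity of Multi-head Attention}\label{sec:mha}

\textbf{Problem setup.} For each of the three models, we observe i.i.d.\ pairs with $Y_i=g_{G^*}(X_i)+\varepsilon_i$, where $X_i\sim\mu$ and $\varepsilon_i\mid X_i\sim\mathcal N(0,\rho^2)$. The numbers $H$ and $N$ are known, and $G^*$ has $K^*$ channels per head.

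\textbf{Least squares estimation.} Let $\cG_K$ be the set of arrays with at most $K$ channels per head and all $(\omega_{h,k},M_{h,i},a_{h,i,k})$ in a set $\Theta$. We take $G^*\in\cG_{K^*}$ and $K>K^*$. The estimator $\widehat G_n$ minimizes $\sum_i(Y_i-g_G(X_i))^2$ over $\cG_K$.

\textbf{Assumptions.}
(\textbf{A.1}) $\Theta$ is compact, and $\mu$ has bounded support and a Lebesgue density.
(\textbf{A.2}) All weights are nonnegative.
(\textbf{A.3}) All matrices are symmetric, and $M_{h,N}=0$.
(\textbf{A.4}) The true matrices within each head are pairwise distinct.
(\textbf{A.5}) The true vectors $a^*_{h,i,k}$ are nonzero and pairwise distinct.
The last two are needed only in Section~\ref{sec:gated}.

\begin{proposition}\label{prop:rate}
If $\varphi$ is continuously differentiable, then in either setting
$\|g_{\widehat G_n}-g_{G^*}\|=\cO_P([\log(n)/n]^{1/2})$.
\end{proposition}

This is standard, and Appendix~\ref{app:rate} gives a direct proof.

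\textbf{Voronoi loss.} The loss of \cite{source} assigns each fitted channel to the cell $V_{h,k}$ of the true channel with the nearest output function. It is
\[
\cL_{1,r}(G,G^*)=\sum_{h,k}\Big\{\Big|\sum_{V_{h,k}}\omega_{h',k'}-\omega^*_{h,k}\Big|
+\sum_{V_{h,k}}\omega_{h',k'}\sum_i\big(\|M_{h',i}-M^*_{h,i}\|^r+\|a_{h',i,k'}-a^*_{h,i,k}\|^r\big)\Big\},
\]
where the sums over $V_{h,k}$ run over fitted channels $(h',k')$, whose experts are first matched to the true ones by a permutation.

\begin{theorem}\label{thm:mha}
Let $\varphi(z)=z$ and $G^*\notin\cG_{K^*-1}$. Suppose that some true channel of positive weight stays in $\Theta$ under $(\omega,a_i)\mapsto(\omega/\lambda,\lambda a_i)$ for all $\lambda$ near $1$. Then there is $c>0$ such that, for all $r\ge1$ and all $n$,
\[
\inf_{G_n}\ \sup_{G\in\cG_K\setminus\cG_{K^*-1}}\mathbb E_G\big[\cL_{1,r}(G_n,G)\big]\ge c ,
\]
where the infimum is over estimators with values in $\cG_K$.
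\end{theorem}

The proof is in Appendix~\ref{app:mha}. The proof in \cite{source} also needs room to perturb $G^*$ inside $\Theta$, although this is not stated there. Theorem~\ref{thm:mha} shows that even exponentially many samples do not recover the ungated parameters.

\section{Sample Complexity of Gated Attention}\label{sec:gated}

\subsection{Setting I}

As in \cite{source}, the hypothesis on the activation is a linear independence condition.

\begin{definition}[Type-1 strong identifiability]\label{def:I}
A twice differentiable $\varphi$ is \emph{type-1 strongly identifiable} if the following holds in Setting I. Let $q_1,\dots,q_J$, $J\ge0$, be inner functions allowed by $\Theta$ and different from every $f_s$. If $P_{s,r},Q_j\in\cE$, each $Q_j$ is everywhere positive, and
\begin{equation}\label{eq:SI}
\sum_s\sum_{r=0}^2P_{s,r}\,\varphi^{(r)}(f_s)+\sum_{j=1}^JQ_j\,\varphi(q_j)=0\qquad\mu\text{-a.e.},
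\end{equation}
then $J=0$ and every $P_{s,r}$ is zero.
\end{definition}

\textbf{Examples.} For $b\neq0$, the functions $\mathrm{sigmoid}(z+b)$, $\tanh(z+b)$ and $\mathrm{softplus}(z+b)$ satisfy this condition. See Appendix~\ref{app:poles}.

\textbf{Voronoi loss.} Put each fitted atom $j$ in the cell $V_s$ of a true atom that minimizes $\|f_{\theta_j}-f_s\|$. Then relabel $\theta_j$ so that $\Delta_j=\theta_j-\theta^*_s$ has minimal norm. Ties are broken arbitrarily. With $e_s=1$ if $|V_s|=1$ and $e_s=2$ otherwise, define
\begin{equation}\label{eq:loss}
\cL_2(G,G^*)=\sum_s\Big\{\Big|\sum_{j\in V_s}w_j-w_s^*\Big|+\sum_{j\in V_s}w_j\|\Delta_j\|^{e_s}\Big\}.
\end{equation}

\begin{theorem}\label{thm:I}
In Setting I, assume (A.1)--(A.5) and let $\varphi$ be type-1 strongly identifiable. Then
\[
\|g_G-g_{G^*}\|_{L^2(\mu)}\gtrsim\cL_2(G,G^*)\qquad\text{for all }G\in\cG_K .
\]
Consequently $\cL_2(\widehat G_n,G^*)=\cO_P([\log(n)/n]^{1/2})$.
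\end{theorem}

The proof is in Appendix~\ref{app:I}.

\subsection{Setting II}

The atoms are now channels, and $\cL_2$ is again given by \eqref{eq:loss}. Following \cite{source}, we add one assumption.

\textbf{Assumption (A.6).} Within each head, the differences $M^*_{h,i}-M^*_{h,l}$ over ordered pairs $i\ne l$ are pairwise distinct.

\begin{definition}[Type-2 strong identifiability]\label{def:II}
A twice differentiable $\varphi$ is \emph{type-2 strongly identifiable} if the condition of Definition~\ref{def:I} holds for the inner functions of Setting II.
\end{definition}

\textbf{Examples.} The same three activations satisfy this condition, by the same proof.

\begin{theorem}\label{thm:II}
In Setting II, assume (A.1)--(A.6) and let $\varphi$ be type-2 strongly identifiable. Then
\[
\|g_G-g_{G^*}\|_{L^2(\mu)}\gtrsim\cL_2(G,G^*)\qquad\text{for all }G\in\cG_K .
\]
Consequently $\cL_2(\widehat G_n,G^*)=\cO_P([\log(n)/n]^{1/2})$.
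\end{theorem}

The proof is in Appendix~\ref{app:II}. In either setting, if $w_s^*>0$, the heaviest atom of $\widehat G_n$ in $V_s$ has weight bounded away from zero with probability tending to one. Its error is therefore $\cO_P([\log(n)/n]^{1/2})$ when it is alone in its cell, and $\cO_P([\log(n)/n]^{1/4})$ otherwise. These are the rates claimed in \cite{source}.

\subsection{Relation to the printed statements}\label{sec:compare}

The printed loss $\cL_2$ is $\cL_{1,r}$ with $r=1$ on singleton cells and $r=2$ on the others. Our statements differ from the printed ones as follows. The examples are in Appendix~\ref{app:examples}.

\emph{(C.1) In Setting I, the loss matches experts instead of channels.} The printed bound fails for every activation (Example~1). Theorem~\ref{thm:I} does give the printed inequality for all $G$ that keep the experts of each channel together, as shown after that example.

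\emph{(C.2) A relabeling restores the normalization $M_N=0$.} Without this, both printed theorems fail (Example~2). In Setting II this is the only change to the loss, up to equivalence of norms.

\emph{(C.3) Assumption (A.4) is stronger in Setting I.} There \cite{source} asks only that the matrices of a head are not all equal, which is insufficient (Example~3). In Setting II it assumes distinct matrices, as we do.

\emph{(C.4) Strong identifiability is restated.} The printed definitions are insufficient (Example~4). We drop injectivity and Lipschitz continuity, and strengthen the independence condition in two ways.

First, we include the functions $\varphi(q_j)$. Their independence is used in the global step of \cite[Appendix A.3]{source}, but is absent from its Definition~2, whose index set $\mathcal J$ is also unspecified. Second, our coefficients are sums of exponentials. Such sums arise on clearing the softmax denominators, a step that \cite[Appendix A.2]{source} bypasses by moving a factor that depends on $h$ outside a sum over $h$.

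In Setting I, our proof meets only monomials of degrees $\{0,2,4\}$, $\{1,3\}$ and $\{2\}$ for $r=0,1,2$, exactly as in \cite[Definition 1]{source}. So if $\Theta$ excludes $a=0$, that definition suffices once it is imposed, $\mu$-a.e., on all finite families of distinct pairs $(M_i,a_i)$ with $a_i\ne0$.

\emph{(C.5) Conventions.} We make explicit that $\mu$ has a density and that fitted weights are nonnegative. Assumption (A.6) is printed for $i<l$. We impose it for $i\ne l$, so that it does not depend on the labels, and we drop its requirement across different heads.

\section{Discussion}\label{sec:discussion}

The inverse bound for gated attention reduces to one limit and one fact about the softmax for each placement. In Setting I, the fact is that a true softmax weight cannot be imitated by a positive combination of others. In Setting II, it is that the output of a channel determines its parameters. The placement also decides what can be learned. A gate on the output identifies whole channels, while a gate on the values identifies experts and need not identify their grouping.

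For the three named activations, no hypothesis on $\varphi$ remains. For other activations, we have not shown that Definitions~\ref{def:I} and~\ref{def:II} are the weakest possible repair. We have also not decided whether (A.6) for $i<l$ alone is enough. As in \cite{source}, the constants come from compactness and are not explicit.

\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Appendix~\ref{app:main} proves the three theorems. In Theorems~\ref{thm:I} and~\ref{thm:II} only the inverse bound needs proof, since the rate then follows from Proposition~\ref{prop:rate}. Appendix~\ref{app:aux} proves that proposition, verifies the activations and gives the counterexamples.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:mha}}\label{app:mha}

Rescale the given channel by some $\lambda\neq1$ near $1$, and call the result $G'$. Since $\cG_{K^*-1}$ is closed, $G'\notin\cG_{K^*-1}$. The arrays $G'$ and $G^*$ give the same law to the data, and their total weights differ by some $\delta>0$. The loss between two arrays is at least the difference of their total weights. Hence $\cL_{1,r}(G_n,G^*)+\cL_{1,r}(G_n,G')\ge\delta$ for every estimator $G_n$, and one of the two risks is at least $\delta/2$. \qed

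\subsection{The limit used in both settings}

A \emph{test function} is a continuous function $\psi(\theta)$ that is invariant under relabeling and twice differentiable at the true atoms. Write $G[\psi]=\sum_jw_j\psi(\theta_j)$. Derivatives that belong to the index $s$ are taken at $\theta^*_s$.

\begin{lemma}\label{lem:limit}
In either setting, suppose that the $f_s$ are distinct, $\varphi$ is strongly identifiable, and \eqref{eq:main} fails. Then there are $G_n\in\cG_K$, $D_n>0$ and functionals
\[
T_s\psi=c_s\psi(\theta_s^*)+\partial_{\xi_s}\psi+\frac12\sum_{j\in I_s}\partial^2_{v_j}\psi+\sum_{j\in F_s}\nu_j\psi(\eta_j),\qquad \nu_j>0,
\]
with $I_s,F_s$ finite, such that:
\begin{enumerate}
\item[(a)] Some $c_s$, $\xi_s$ or $v_j$ is nonzero, or some $F_s$ is nonempty. No $\eta_j$, $j\in F_s$, is a relabeling of $\theta_s^*$.
\item[(b)] $\sum_sT_s\psi=\lim_n(G_n[\psi]-G^*[\psi])/D_n$ for every test function $\psi$.
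\item[(c)] For every $s$, identically in $x$,
\[
f_{\eta_j}=f_s\ \ (j\in F_s),\qquad \partial_{v_j}f=0\ \ (j\in I_s),\qquad
\partial_{\xi_s}f+\frac12\sum_{j\in I_s}\partial_{v_j}^2f=0,\qquad T_sp=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (Passing to the limit).} Take $G_n$ with $\|g_{G_n}-g_{G^*}\|/\cL_2(G_n,G^*)\to0$, and omit $n$ from its atoms and weights. Along a subsequence the cells are fixed and each $\theta_j$ converges to some $\eta_j$. Let $I_s=\{j\in V_s:\eta_j=\theta_s^*\}$, and call the other atoms \emph{far}. Put
\[
c_s^n=\sum_{I_s}w_j-w^*_s,\qquad \xi_s^n=\sum_{I_s}w_j\Delta_j,\qquad
D_n=\sum_s\Big(|c_s^n|+\|\xi_s^n\|+\sum_{I_s}w_j\|\Delta_j\|^2\Big)+\sum_{\text{far}}w_j .
\]
Then $\cL_2(G_n,G^*)\lesssim D_n$, because the $\Delta_j$ are bounded and $w_j\|\Delta_j\|=\|\xi_s^n\|$ when $V_s=I_s=\{j\}$. Along a further subsequence,
\[
\frac{c_s^n}{D_n}\to c_s,\qquad \frac{\xi^n_s}{D_n}\to\xi_s,\qquad
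\sqrt{\frac{w_j}{D_n}}\,\Delta_j\to v_j\ \ (j\in I_s),\qquad \frac{w_j}{D_n}\to\nu_j\ \ (j\text{ far}),
\]
and $\sum|c_s|+\sum\|\xi_s\|+\sum\|v_j\|^2+\sum\nu_j=1$. Let $F_s$ consist of the far $j\in V_s$ with $\nu_j>0$. For such $j$ we have $\eta_j\ne\theta^*_s$, and by continuity no relabeling brings $\eta_j$ closer to $\theta_s^*$. This proves (a). Taylor's formula at $\theta_s^*$ for $j\in I_s$ proves (b), since the remainders are $w_j\,o(\|\Delta_j\|^2)=o(D_n)$.

\textbf{Step 2 (Reading off the coefficients).} Since $(g_{G_n}-g_{G^*})/D_n\to0$ in $L^2(\mu)$, a subsequence tends to zero almost everywhere. By (b),
\[
\sum_sT_s[p\,\varphi(f)]=0\qquad\mu\text{-a.e.}
\]
After clearing softmax denominators, this is a relation of the form \eqref{eq:SI}. So for $j\in F_s$, the function $f_{\eta_j}$ is a true inner function. It must be $f_s$, since by the definition of the cells no true inner function is closer to it. By the chain rule, $T_s[p\,\varphi(f)]$ now equals
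\[
(T_sp)\,\varphi(f_s)+\Big(p\,\partial_{\xi_s}f+\sum_{I_s}\big(\partial_{v_j}p\,\partial_{v_j}f+\tfrac12p\,\partial^2_{v_j}f\big)\Big)\varphi'(f_s)
+\frac p2\sum_{I_s}(\partial_{v_j}f)^2\,\varphi''(f_s).
\]
All three coefficients vanish by strong identifiability. As $p>0$, the last gives $\partial_{v_j}f=0$, and the other two give the rest of (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:I}}\label{app:I}

The $f_s$ are distinct by (A.5). Suppose that the bound fails, and apply Lemma~\ref{lem:limit}. Since $f_\theta=a^\top x$ is linear in $\theta$, part (c) shows that $\xi_s$ and $v_j$ have no $a$-component, and that $\eta_j$ has the same vector $a$ as $\theta_s^*$. It remains to use $T_sp=0$. At $x=0$ this gives $T_s1=0$, that is, $c_s=-\sum_{F_s}\nu_j$.

For a vector $u$ and an atom $\theta$, put $m_l=u^\top M_lu$ for $l<N$ and $m_N=0$. Fix $u$ such that these $N$ scores are distinct at every true atom. Such $u$ are dense by (A.4). On the ray $x=\sqrt\tau\,u$, $\tau\ge0$, write
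\[
p=\frac{e^{-\tau\gamma}}{Z},\qquad \gamma=\max_lm_l,\qquad Z=\sum_{l=1}^Ne^{\tau(m_l-\gamma)}\in[1,N].
\]
Near $\theta^*_s$ the maximum is attained at one fixed index, so $\gamma$ is linear there. Thus $\gamma$ and $Z$ are test functions. Denote their values at $\theta^*_s$ by $\gamma_s$ and $Z_s$.

\textbf{Step 1 (The largest score does not move).} As $\tau\to\infty$, the function $Z-1$ and its first two derivatives at $\theta_s^*$ decay exponentially. Therefore
\[
0=e^{\tau\gamma_s}T_sp=\frac{\tau^2}2\sum_{I_s}(\partial_{v_j}\gamma)^2-\tau\,\partial_{\xi_s}\gamma
+\sum_{F_s}\nu_j\Big(\frac{e^{\tau(\gamma_s-\gamma(\eta_j))}}{Z(\eta_j)}-1\Big)+o(1).
\]
If some $\gamma(\eta_j)<\gamma_s$, the right side grows exponentially, which is impossible. So the terms of the last sum are bounded and nonpositive. Boundedness forces $\partial_{v_j}\gamma=\partial_{\xi_s}\gamma=0$. Each of those terms must then tend to zero, which forces $\gamma(\eta_j)=\gamma_s$. Thus $T_s$ treats $\gamma$ as a constant, and $T_s1=T_sp=0$ become
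\[
T_s[e^{-\tau\gamma}]=T_s[1/Z]=0 .
\]

\textbf{Step 2 (A sum of squares).} The $N$ atoms of any channel have the same weight and the same $Z$, and their values of $e^{-\tau\gamma}$ add up to $Z$. Hence $G[Z-Ne^{-\tau\gamma}]=0$ for every $G$. By Lemma~\ref{lem:limit}(b) and Step~1, $\sum_sT_sZ=0$. Since $T_s$ annihilates $1$ and $1/Z$,
\[
0=\sum_sT_s\Big[\frac{(Z-Z_s)^2}{Z}\Big]
=\sum_s\Big(\sum_{I_s}\frac{(\partial_{v_j}Z)^2}{Z_s}+\sum_{F_s}\nu_j\frac{(Z(\eta_j)-Z_s)^2}{Z(\eta_j)}\Big).
\]
Every term vanishes. With Step~1, this gives $\partial_{v_j}p=0$ and $p_{\eta_j}=p_{\theta^*_s}$ on a dense set of rays, and so everywhere.

Now apply (E) to $1/p=1+\sum_{l<N}e^{x^\top M_lx}$. The equality $p_{\eta_j}=p_{\theta_s^*}$ would make $\eta_j$ a relabeling of $\theta_s^*$, so $F_s$ is empty and $c_s=0$. For a direction $v=(\dot M_l)$ we have $\partial_v(1/p)=\sum_l(x^\top\dot M_lx)e^{x^\top M_lx}$, which by (A.4) vanishes only if $v=0$. So all $v_j=0$. Then $\partial_{\xi_s}p=T_sp=0$ gives $\xi_s=0$. This contradicts Lemma~\ref{lem:limit}(a). \qed

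\subsection{Proof of Theorem~\ref{thm:II}}\label{app:II}

\begin{lemma}\label{lem:channel}
In Setting II, under (A.5) and (A.6):
(a) if $f_\theta=f_s$, then $\theta$ is a relabeling of $\theta^*_s$;
(b) if $\partial_vf=0$ at $\theta^*_s$, then $v=0$.
\end{lemma}

The theorem follows at once. The $f_s$ are distinct by Lemma~\ref{lem:channel}(a) and (A.5). If the bound fails, the four identities of Lemma~\ref{lem:limit}(c) give in turn $F_s=\emptyset$, $v_j=0$, $\xi_s=0$ and $c_s=0$. This contradicts Lemma~\ref{lem:limit}(a). \qed

\medskip
In \cite{source}, part (a) is argued only for $\theta$ with distinct matrices and distinct vectors. The class $\cG_K$ contains other atoms too, and the following proof covers them.

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Write $\theta_s^*=(M_i,a_i)_i$. The case $N=1$ is trivial, so let $N\geq2$.

\textbf{Part (a).} Choose $u$ so that the slopes $\alpha_i=a_i^\top u$ are distinct and the scores $m_i=u^\top M_iu$ have distinct differences. It suffices to show that some relabeling of $\theta$ has these slopes and scores. Indeed, such $u$ are dense and there are finitely many relabelings, so one relabeling then satisfies these polynomial equations for all $u$.

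Let $l_1,\dots,l_L$ be the distinct scores of $\theta$, where $L\le N$. Let $n_j$ be the multiplicity of $l_j$, and $\beta_j$ the mean of the corresponding slopes. Cross-multiplying $f_\theta(tu)=f_s(tu)$ and putting $y=e^{t^2}$ gives
\begin{equation}\label{eq:cross}
\sum_{j=1}^L\sum_{i=1}^Nn_j(\alpha_i-\beta_j)\,y^{m_i+l_j}=0 .
\end{equation}
Each $j$ contributes at least $N-1$ nonzero terms, and each of them must share its exponent with a term of another index. Two indices $j\ne k$ share at most one exponent, because $m_i-m_{i'}=l_k-l_j$ determines $(i,i')$. So $L=N$, every $n_j=1$, and the nonzero terms cancel in pairs, exactly one pair for each $\{j,k\}$. For that pair, $\beta_j+\beta_k=\alpha_i+\alpha_{i'}$. In particular,
\begin{equation}\label{eq:det}
\text{for $j\neq k$, the difference $l_k-l_j$ determines the sum $\beta_j+\beta_k$.}
\end{equation}
Let $U=\sum_iz^{\alpha_i}y^{m_i}$ and $W=\sum_jz^{\beta_j}y^{l_j}$, and let a bar denote $z\mapsto1/z$. The pairing says that $U\overline W=\overline UW$.

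Let $m_+\ne m_-$ be the scores that go with the largest and smallest $\alpha_i$. Let $B_\pm$ be the sets of scores that go with the extreme values $\beta_\pm$ of the $\beta_j$. The highest powers of $z$ give $m_++B_-=m_-+B_+$. Thus $B_+$ is a nonzero translate of $B_-$, and $\beta_+\ne\beta_-$. A nonzero difference within $B_-$ would recur in $B_+$, contrary to \eqref{eq:det}. So $B_\pm=\{l_\pm\}$.

Divide $U,\overline U,W,\overline W$ by their leading monomials in $z$, obtaining $U_+,U_-,W_+,W_-$. Each is $1$ plus terms of negative degree in $z$, and
\[
(U_+-W_+)\,W_-=(U_--W_-)\,W_+ .
\]
Suppose $U_+\ne W_+$. Then the two differences have the same leading part in $z$. According to its sign, a monomial of that part occurs in both $U_\pm$ or in both $W_\pm$, and it is not $1$. The first case gives $m_i-m_+=m_{i'}-m_-\neq0$, contrary to the choice of $u$. The second gives
\[
l_j-l_+=l_k-l_-\ne0,\qquad \beta_j-\beta_+=\beta_--\beta_k .
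\]
By \eqref{eq:det}, also $\beta_j+\beta_+=\beta_k+\beta_-$. So $\beta_j=\beta_-$ and $\beta_k=\beta_+$, and then $l_--l_+=l_+-l_-\ne0$, which is absurd.

Hence $U_+=W_+$, so the set $\{(\beta_j,l_j)\}$ is a translate of $\{(\alpha_i,m_i)\}$. Letting $y\to1$ in \eqref{eq:cross} shows that the slopes are not shifted. A relabeling removes the shift of the scores.

\textbf{Part (b).} For $v=(\dot M_i,\dot a_i)_i$, where $\dot M_N=0$,
\[
\partial_vf=\sum_i\sigma_i\,\dot a_i^\top x+\sum_{i<l}\sigma_i\sigma_l\;x^\top(\dot M_i-\dot M_l)x\;(a_i-a_l)^\top x .
\]
After clearing denominators, the two sums have polynomial coefficients that are homogeneous of degrees $1$ and $3$. By (E) they vanish separately. The $M_i$ are distinct, so the first gives $\dot a_i=0$. The sums $M_i+M_l$, $i<l$, are distinct by (A.6), and $a_i\ne a_l$, so the second gives $\dot M_i=\dot M_N=0$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

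\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

We use the classical union bound over a net; compare \cite{barron}. The functions $\delta=g_G-g_{G^*}$ are bounded by a constant $B$ and are Lipschitz in $G$, uniformly on the support of $\mu$. So for $n\ge2$ their class contains a $1/n$-net in the supremum norm with at most $n^C$ elements. Let $S(\delta)=\sum_i(\delta(X_i)^2-2\varepsilon_i\delta(X_i))$ be the excess sum of squares. For some $c>0$,
\[
\mathbb E\,e^{-S(\delta)/(4\rho^2)}=\big(\mathbb E\,e^{-\delta(X_1)^2/(8\rho^2)}\big)^n\le e^{-cn\|\delta\|^2}.
\]
By Markov's inequality, with probability at least $1-1/n$, every $\delta$ in the net satisfies
\[
cn\|\delta\|^2\le S(\delta)/(4\rho^2)+(C+1)\log n .
\]
The least squares fit has $S\le0$, so its nearest net element has $S(\delta)\le\frac2n\sum_i(B+|\varepsilon_i|)=\cO_P(1)$. The claim follows. \qed

\subsection{Strong identifiability of sigmoid, tanh and softplus}\label{app:poles}

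We treat both settings together. Each of the three activations is real analytic and has $\varphi(0)\ne0$. Its derivative is meromorphic with pole set $\Pi=-b+\mathrm i\lambda(2\mathbb Z+1)$, where $\lambda=\pi/2$ for tanh and $\lambda=\pi$ otherwise. At these points $\varphi$ has a simple pole or, for softplus, a logarithmic singularity.

Suppose that \eqref{eq:SI} holds. By analyticity and (A.1), it holds on all of $\R^d$. It is enough to prove that every $P_{s,r}$ is zero, since then $x=0$ gives $\varphi(0)\sum_jQ_j(0)=0$ and so $J=0$. Suppose instead that $P_{s,r}\ne0$, with $r$ maximal for this $s$.

Restrict to a generic line $x=tu$ and let $t$ be complex. On this line $P_{s,r}$ is not identically zero, and $f_s$ differs from every other inner function $q$ in the relation. Let $\operatorname{Im}t\to\infty$ with $\operatorname{Re}t$ bounded. In a nonzero sum $\sum_lP_l(t)e^{m_lt^2}$, the term with the smallest $m_l$ then dominates. This has two consequences.
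\begin{itemize}
\item $P_{s,r}$, the softmax denominators and the differences $q-f_s$ eventually have no zeros.
\item $f_s=\ell t+o(1)$ and $q=\ell_qt+o(1)$ with $\ell,\ell_q$ real. By (A.4) and (A.5), $\ell\ne0$.
\end{itemize}
Let $\zeta\in\Pi$ with $\operatorname{Im}(\zeta/\ell)\to\infty$. By Rouch\'e's theorem, $f_s(t_\zeta)=\zeta$ at some $t_\zeta=\zeta/\ell+o(1)$. If $\ell_q\ne\ell$, then $\operatorname{Re}q(t_\zeta)\to-b\ell_q/\ell\ne-b$. If $\ell_q=\ell$, then $0<|q(t_\zeta)-\zeta|\to0$. We can therefore fix $\zeta$ so that $P_{s,r}(t_\zeta)\ne0$ and no $q(t_\zeta)$ lies in $\Pi$.

Continue the relation analytically from the real axis toward $t_\zeta$, along a segment that avoids the countably many other singular points. On this approach $1\ll|\varphi(f_s)|\ll|\varphi'(f_s)|\ll|\varphi''(f_s)|$, while all terms involving a function $q$ stay bounded. So $P_{s,r}\varphi^{(r)}(f_s)$ dominates the rest of the relation, a contradiction. \qed

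\subsection{Counterexamples to the printed statements}\label{app:examples}

In each example $H=1$, and $\Theta$ is any box that contains the parameters shown. In each, $g_G=g_{G^*}$ and the printed loss is positive.

\textbf{Example 1 (Exchanging experts; Setting I, any $\varphi$).} Let $N=K^*=2$ and $K=3$. The true channels have vectors $(a_1,a_2)$ with weight $1$ and $(a_3,a_4)$ with weight $1/2$. Let $G$ have the same matrices and the channels
\[
(a_1,a_2),\qquad(a_1,a_4),\qquad(a_3,a_2),
\]
each with weight $1/2$. Every expert keeps its position and its total weight, so $g_G=g_{G^*}$. The channel $(a_1,a_4)$ equals no true channel, so the printed loss is positive.

Minimizing the loss over arrays with the same mixing measure would not help. A small perturbation that makes the three weights and the six vectors distinct gives a measure that determines its channels. Its printed loss stays bounded away from zero while $\|g_G-g_{G^*}\|\to0$.

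The printed inequality does hold when no such exchange occurs. Suppose that every fitted channel in a printed cell $V_{h,k}$ has one expert in each of the $N$ cells $V_s$ that belong to the true channel $(h,k)$. Number its experts accordingly, with the normalization of (C.2). The cell sizes, weight errors and vector errors in the two losses then agree. The matrices in the atom of expert $i$ add up to $\sum_lM_l-NM_i$, so the atoms of experts $i$ and $N$ determine $M_i-M_N$ by a linear map that is invariant under relabeling. Hence the printed loss is at most a constant times \eqref{eq:loss}, and Theorem~\ref{thm:I} applies to it.

\textbf{Example 2 (Renormalization; both settings, any $\varphi$).} Let $N=2$, $K^*=1$ and $M\ne0$. The channels $((M,a_1),(0,a_2))$ and $((-M,a_2),(0,a_1))$ have the same output, and neither is a permutation of the other.

\textbf{Example 3 (Repeated matrices; Setting I, any $\varphi$).} Let $N=4$ and $K^*=1$. The truth has matrices $(A,A,0,0)$ with $A\ne0$, vectors $(a_1,a_2,a_3,a_4)$ and weight $1$. Let $G$ have matrices $(A+B,A,B,0)$ and the channels $(a_1,a_1,a_3,a_3)$ and $(a_2,a_2,a_4,a_4)$, each with weight $1/2$. The factor $1+e^{x^\top Bx}$ cancels, so $g_G=g_{G^*}$ for every $B$. For generic $B$, the loss \eqref{eq:loss} is positive as well.

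\textbf{Example 4 (An invisible channel; both settings).} Let $\varphi(z)=\mathrm{sigmoid}(z+b)-\mathrm{sigmoid}(b)$ with $b\ne0$. The proof in Appendix~\ref{app:poles} that all $P_{s,r}$ vanish does not use $\varphi(0)\ne0$. So $\varphi$ satisfies the printed type-1 condition, and it satisfies the printed type-2 condition whenever $\mathrm{sigmoid}(z+b)$ does. Yet adding a channel of positive weight whose vectors are all zero leaves $g_{G^*}$ unchanged and makes both losses positive.

\end{document}
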